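# Recovering an input nonlinearity under bounds on a nonlinear transition matrix: exact conditions and rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A square integrable memoryless nonlinearity with i.i.d. input drives a subsystem with an unknown Borel transition matrix $A(x)$. Greblicki recovered the nonlinearity in probability under symmetry and strict stability. We find all nonnegative matrices $B$ for which the entrywise bound $|A(x)|\le B$ permits recovery, up to scale and shift, at continuity points where the input density is positive. For nonlinearities with zero mean, the condition is that the spectral radius of $B$ is at most one and that no irreducible block of radius one both receives and passes on a signal. For an arbitrary mean, no such block may pass on a signal. Under these conditions a modified kernel estimate converges almost surely, without symmetry. When they fail and the input density is even, no estimate is consistent over the class. For the bound $\|A(x)\|\le\gamma$, $\gamma\ge1/2$, with local Hölder smoothness and an even input density, we also find the pointwise minimax risk up to factors independent of $\gamma$ and of the sample size.**

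***Index Terms*—System identification, nonparametric identification, kernel estimation, marginal stability, minimax rate.**

## I. Introduction

Kernel regression is a standard tool for Hammerstein systems with stable linear dynamics, see [3], [4]. Greblicki [2] extended it to a state-dependent transition matrix $A(x)=[a_{ij}(x)]$. His Theorem 1 gives convergence in probability when the input density and $A$ are even, the nonlinearity is odd, and $\bar A=[\sup_x|a_{ij}(x)|]$ has spectral radius below one. His Theorem 2 replaces the last condition by $\sup_x\|A(x)\|<1$. We know of no stronger result for this model.

We modify the estimate, remove the symmetry, and obtain almost sure convergence. Our main result, Theorems 1 and 2, replaces the stability of $\bar A$ by a necessary and sufficient condition. Theorems 3 and 4 give the exact threshold and the minimax rate under the norm bound.

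Centering a random input in order to cancel an arbitrary disturbance is a known idea. See Goldenshluger and Polyak [1] for linear regression, and [5], [6] for bandits with a bounded baseline. Simchowitz, Boczar and Recht [10] combine it with a linear filter of past outputs to identify *linear* systems with spectral radius at most one. For nonlinear dynamics, the spectrum of the bounding matrix turns out not to decide the question. Our converse results use Le Cam's two-point method [11] and the fact, studied by Shepp [9], that square summable shifts of smooth independent noise cannot be detected with certainty.

## II. Identification problem and algorithms

As in [2], $W_n=m(U_n)$ and
$$X_{n+1}=A(X_n)X_n+bW_n,\qquad V_n=c^TX_n,\qquad Y_n=V_n+Z_n,\tag{1}$$
with $X_0=0\in R^k$. The Borel functions $m$ and $A$, the vectors $b,c$, and the dimension $k$ are unknown. Throughout, the $U_n$ are independent copies of a variable $U$ with density $f$, and $Em^2(U)<\infty$. The noise is any sequence independent of the input with $\sup_nEZ_n^2<\infty$.

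From $(U_i,Y_i)$, $i\le n+1$, we estimate
$$\mu(u)=\alpha\,(m(u)-Em(U)),\qquad\alpha=c^Tb.$$
Under the assumptions of [2], $Em(U)=0$, so $\mu=\alpha m$ is the function recovered there. We call $u$ *regular* if $f$ and $m$ are continuous at $u$ and $f(u)>0$.

The kernel $K$ is Borel, bounded and integrable, with $\int K=1$ and $tK(t)\to0$ as $|t|\to\infty$. Put $K_h(t)=K(t/h)/h$ and fix $\theta\in(0,1)$.

An algorithm is specified by weights $w_i\in(0,1]$ and windows $G_i\subset R$, both determined by $Y_1,\dots,Y_i$. Let
$$\psi_i(y)=\int_0^y1_{G_i}(t)\,dt,\qquad N_n=\sum_{i=1}^nw_i,$$
and let $T_n$ be the least of the numbers $1,2,4,\dots$ with $T_n\ge N_n$. With $h=T_n^{-\theta}$, the estimate is
$$\hat\mu_n(u)=\frac{\sum_{i=1}^nw_i\,\psi_i(Y_{i+1})\,[K_h(u-U_i)-K_h(u-U_{i+1})]}{\sum_{i=1}^nw_i\,K_h(u-U_i)},\tag{2}$$
or zero if the denominator vanishes. Since $U_{i+1}$ does not affect $Y_{i+1}$, the subtracted kernel centers the sum without knowledge of $f$.

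*Algorithm I* places windows around recent outputs. With $\delta=(1-\theta)/6$,
$$w_i=\frac1i,\qquad L_i=\lceil N_i^\delta\rceil,\qquad G_i=\Big\{y:\min_{1\le t\le L_i}|y-Y_{i+1-t}|\le L_i\sqrt i\Big\}.$$

*Algorithm II* clips the output and weights it by its observed size:
$$S_i=\sum_{j=1}^i(1+Y_j^2),\qquad w_i=\frac i{S_i},\qquad G_i=[-\sqrt{S_i},\sqrt{S_i}].$$

For matrices and vectors, $\le$ is entrywise and a superscript $+$ denotes entrywise absolute value. The spectral radius is $\rho$, the Euclidean and induced norms are $\|\cdot\|$, and $e_j$ are the unit vectors. Index sets attached to vectors and matrices select blocks. The constant $C$ may change from line to line.

Given a nonnegative $k\times k$ matrix $B$, draw an edge $j\to i$ when $B_{ij}>0$. The strongly connected components of this graph are its *classes*. A class $H$ is

- *critical* if $\rho(B_{HH})=1$,
- *fed* if an edge enters it from outside,
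- *feeding* if an edge leaves it.

We use the following Perron–Frobenius facts [7]. A nonnegative matrix $B$ has a nonnegative eigenvector for the eigenvalue $\rho(B)$. For a critical class, $B_{HH}v=v$ and $\ell^TB_{HH}=\ell^T$ for some strictly positive $v,\ell$. The eigenvalues of $B_{HH}$ of modulus one are simple roots of unity, so the Cesàro means of $B_{HH}^t$ converge to $v\ell^T/\ell^Tv$.

## III. Convergence of the algorithms

Consider the two conditions
$$\rho(B)\le1\ \text{ and no critical class is both fed and feeding},\tag{3}$$
$$\rho(B)\le1\ \text{ and no critical class is feeding}.\tag{4}$$
Both hold if $\rho(B)<1$. For irreducible $B$, both reduce to $\rho(B)\le1$.

**Theorem 1:** Let $A(x)^+\le B$ for all $x$. Suppose that (4) holds, or that (3) holds and $Em(U)=0$. Then Algorithm I satisfies
$$\hat\mu_n(u)\to\mu(u)\quad\text{almost surely}$$
at every regular point $u$.

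*Proof:* We apply Lemma 1 of the Appendix and use its notation. We have $|\psi_i|\le2L_i^2\sqrt i$, and $L_i\le2T^\delta$ when $N_i\le T$. Thus $Q_T\le CT^{1+4\delta}$, and
$$EM_T/T\le CT^{(\theta-1+4\delta)/2}=CT^{-\delta}.$$

To bound $R_T$, let $n\le i<2n$ and $L=L_n$, so that $L\le\min(n,L_i)$. Let $\Delta_j(L)$ be as in Lemma 2. Suppose that $\Delta_{i+1}(L)\le L\sqrt n/4$ and $|\mu(U_i)|\le L/4$. Then $D_i$ is within $L\sqrt n/2$ of the center of one of the intervals forming $G_i$, and so $\tau_i\ge L/2$. Hence
$$E\frac1{1+\tau_i}\le\frac{2+4E|\mu(U)|}L+P\{\Delta_{i+1}(L)>L\sqrt n/4\}.$$
By Lemma 2,
$$\sum_{i=n}^{2n-1}w_iE\frac1{1+\tau_i}\le\frac C{L_n}.$$
Sum this over $n=2^r$, $r\ge0$. Since $N_{2^r}\ge(r+1)/2$,
$$ER_T\le C\sum_{r+1\le2T}(r+1)^{-\delta}\le CT^{1-\delta}.$$

The expectations of $(M_T+R_T)/T$ are therefore summable over $T=2,4,8,\dots$, and $\Lambda_T\to0$ almost surely. Since $T_n\to\infty$, the theorem follows. ■

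The conditions on $B$ cannot be weakened, whatever estimate is used.

**Theorem 2:** Let $f$ be even, and continuous and positive at a point $u>0$. Fix any law of the noise, $Z_n=0$ included. Consider the systems with $\alpha=1$, even $A$, $A(x)^+\le B$, and bounded $m$ that is infinitely differentiable away from zero.

(a) If (3) fails, no estimate converges in probability to $\mu(u)$ for all such systems with odd $m$.

(b) If (4) fails, no estimate converges in probability to $\mu(u)$ for all such systems.

The proof uses the following notion. Take a family of dynamic subsystems with $\alpha=1$, indexed by sequences $\xi=(\xi_1,\xi_2,\dots)$ in $[-1,1]$. It *masks at levels $r_i$ from time $J\ge1$* if
$$V_{i+1}=W_i+a_i\pm r_i\xi_i,\qquad i\ge1,\tag{5}$$
whenever $W_0=\dots=W_{J-1}=1$ and $1\le|W_i|<2$ for all $i$. Here $a_i$ and $r_i\ge0$ are constants, $r_i>0$ for $i\ge J$, and the sign is either always plus or always that of $W_{i-1}$. The family *masks positive signals* if (5) is required only when all $W_i$ are also positive.

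*Proof:* By Lemma 3, it suffices to find masking families with $\sum_{i\ge J}r_i^{-2}<\infty$. For (b), masking positive signals is enough.

*Case 1: $\lambda=\rho(B)>1$.* Let $Bv=\lambda v$, $v\ne0$. Take
$$b=v,\qquad c=v/\|v\|^2,\qquad A(x)=\lambda^{-1}a(c^Tx)B,$$
where $a$ is even and $|a|\le\lambda$. Then $X_n=V_nv$ and $V_{n+1}=a(V_n)V_n+W_n$.

Fix $q\in(1,\lambda)$ and an integer $J$ with $J+6<qJ$ and $(J+4)q\le\lambda J$. The intervals $I_t=[Jq^t,(J+6)q^t]$, $t=0,1,\dots$, are disjoint. Put
$$a(y)=(J+3+\xi_{J+t})\,q^{t+1}/|y|\quad\text{for }|y|\in I_t,$$
and $a(y)=1$ elsewhere. Then $|a|\le\lambda$. For the signals in (5), $V_i=i$ for $i\le J$, and by induction
$$V_{J+t+1}=W_{J+t}+(J+3+\xi_{J+t})q^{t+1}\in I_{t+1}.$$
The family masks with $r_{J+t}=q^{t+1}$.

In the remaining cases we construct an odd Borel map $F$ with $F(x)^+\le Bx^+$. Any such map equals $A(x)x$ for the even matrix
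$$a_{ij}(x)=B_{ij}\operatorname{sign}(x_j)F_i(x)/(Bx^+)_i,\qquad 0/0=0,$$
which satisfies $A(x)^+\le B$. All values and coordinates of $F$ not specified below are zero.

*Case 2: a critical class $H$ is fed by $j\notin H$ and feeds $l\notin H$.* Then $j\ne l$, since otherwise $j$ would belong to $H$. Define
$$y_0=0,\qquad y_i=B_{HH}y_{i-1}+B_{Hj},\qquad r_i=B_{lH}y_{i-1}.$$
The vectors $y_i$ are distinct because $\ell^Ty_i=i\,\ell^TB_{Hj}$. Moreover, $y_i/i$ tends to a strictly positive vector, so $r_i/i$ has a positive limit.

Take $b=e_j$ and $c=e_j+e_l$. If $|x_j|\ge1$ and $x_H^+=y_{i-1}$ for some $i\ge1$, set
$$F_H(x)=\operatorname{sign}(x_j)\,y_i,\qquad F_l(x)=\operatorname{sign}(x_j)\,r_i\xi_i.$$
This map is odd and $F(x)^+\le Bx^+$. By induction, the state $x=X_i$ has $x_j=W_{i-1}$ and $x_H^+=y_{i-1}$. Therefore $V_{i+1}=W_i+\operatorname{sign}(W_{i-1})r_i\xi_i$, and the family masks from any sufficiently large $J$. Cases 1 and 2 prove (a).

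*Case 3: a critical class $H$ feeds $l\notin H$.* Let $v$ be the positive right eigenvector of $B_{HH}$, and put $r_i=iB_{lH}v$. Take $c=e_l$, and let $b_H=v$, $b_l=1$, with the other coordinates of $b$ zero. If $x_H=tv$ with $i\le|t|<i+1$ for some $i\ge1$, set
$$F_H(x)=\operatorname{sign}(t)\,iv,\qquad F_l(x)=\operatorname{sign}(t)\,r_i\xi_i.$$
Again $F$ is odd and $F(x)^+\le Bx^+$. For signals in $[1,2)$, the $H$-block of $X_i$ is $(i-1+W_{i-1})v$. Hence $V_{i+1}=W_i+r_i\xi_i$. Cases 1 and 3 prove (b). ■

We turn to rates. Let $s>0$, and let $I$ be a compact interval with $u$ in its interior. The norm $\|g\|_{C^s}$ is the maximum on $I$ of $|g^{(j)}|$ over $0\le j<s$, plus the Hölder constant of the highest of these derivatives with exponent $s+1-\lceil s\rceil$. The rates require
$$\begin{gathered}\|f\|_{C^s}<\infty,\qquad f(u)>0,\qquad\theta=1/(2s+1),\\ K\text{ has compact support},\qquad\textstyle\int t^jK(t)\,dt=0\ \text{ for }1\le j<s.\end{gathered}\tag{6}$$

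**Theorem 3:** Let $A$ be arbitrary, let $u$ be regular, and use Algorithm II.

(a) Almost surely on the event $\{\sum_ii/S_i=\infty\}$, we have $\hat\mu_n(u)\to\mu(u)$.

(b) Let $1+EY_i^2\le\sigma_i^2$ with nondecreasing $\sigma_i^2$, and put $\bar N_n=\sum_{i=1}^n\sigma_i^{-2}$. If $\bar N_n\to\infty$, the event in (a) has probability one.

(c) With $\bar N_n$ as in (b), if (6) holds and $\|\mu\|_{C^s}<\infty$, then
$$E\min\{1,|\hat\mu_n(u)-\mu(u)|\}\le C\bar N_n^{-s/(2s+1)}.$$
Here $C$ depends only on $K,s,f,u,I$ and upper bounds for $\|\mu\|_{C^s}$ and $E\mu^2(U)$.

*Proof:* Since $\min(x,y)\le2xy/(x+y)$ for positive $x,y$,
$$\psi_i^2(Y_{i+1})\le\min(S_i,S_{i+1}-S_i)\le2S_i^2\,(1/S_i-1/S_{i+1}).$$
Summation by parts gives
$$\sum_{i=1}^nw_i^2\psi_i^2(Y_{i+1})\le2\sum_{i=1}^ni^2\Big(\frac1{S_i}-\frac1{S_{i+1}}\Big)\le2\sum_{i=1}^n\frac{2i-1}{S_i}\le4N_n.$$
In the notation of Lemma 1, $\psi_i^2(D_i)\le2\psi_i^2(Y_{i+1})+2\mu^2(U_i)$, and $U_i$ is independent of $(w_i,N_i)$. Therefore
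$$EQ_T\le(9+2E\mu^2(U))\,T.$$

For these windows $\sqrt{S_i}=\tau_i+|\psi_i(D_i)|$, which implies $(1+\tau_i)^{-2}\le(1+\psi_i^2(D_i))/S_i$. By the Cauchy–Schwarz inequality,
$$R_T^2\le Q_T\sum_{i:N_i\le T}\frac{w_i}i\le Q_T\,(2+\ln T).$$
The last step uses $w_i\le1$ for $i\le T$ and $1/i<1/T$ for $i>T$. It follows that
$$\|M_T+R_T\|_{L^2}/T\le CT^{-(1-\theta)/2}.\tag{7}$$
This is summable over $T=2,4,\dots$, so $\Lambda_T\to0$ almost surely. This proves (a).

Next, $E(1/w_i)\le\sigma_i^2$ and $\bar N_n^2\le N_n\sum_{i\le n}1/(w_i\sigma_i^4)$. Hence $E(1/N_n)\le1/\bar N_n$, and
$$P\{N_n\le T\}\le T/\bar N_n.\tag{8}$$
Since $N_n$ increases, (b) follows.

Under the assumptions of (c), the constant $\Gamma$ of the Appendix is bounded in terms of the listed quantities. Taylor's formula for $f$ and $\mu f$ gives $\beta_T\le CT^{-s\theta}$. Since $(1-\theta)/2=s\theta$, (7) yields $\|\Lambda_T\|_{L^2}\le CT^{-s\theta}$, trivially so for $T=1$. By (8), the risk is at most
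$$\sum_{T=1,2,4,\dots}\|\Lambda_T\|_{L^2}\,P\{T_n=T\}^{1/2}\le C\sum_{T=1,2,4,\dots}T^{-s\theta}\min(1,T/\bar N_n)^{1/2}.$$
This is at most $C\bar N_n^{-s\theta}$, because $0<s\theta<1/2$. ■

Under either stability condition of [2], $EY_i^2$ is bounded by Minkowski's inequality. Algorithm II then converges almost surely and, in the setting of (c), has rate $n^{-s/(2s+1)}$, without symmetry.

Let $\mathcal C_1(\gamma)$ be the class of systems (1), of any dimension, with
$$\sup_x\|A(x)\|\le\gamma,\qquad\|b\|,\|c\|\le2,\qquad Em^2(U)\le4,\qquad\|m\|_{C^s}\le2.$$
Let $\mathcal C_2(\gamma)$ be its subclass with $Em(U)=0$. For $p=1,2$, define
$$\nu_p(n,\gamma)=\sum_{i=1}^n\Big(\sum_{j=0}^{i-1}\gamma^{pj}\Big)^{-2/p}.$$

**Theorem 4:** Assume (6), let $f$ be even and $I\subset(0,\infty)$, and fix the law of the noise. There is a constant $C$ such that, for all $n\ge1$, $\gamma\ge1/2$ and $p=1,2$,
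$$C^{-1}\nu_p^{-s/(2s+1)}\le\inf_{\check\mu_n}\sup_{\mathcal C_p(\gamma)}E\min\{1,|\check\mu_n-\mu(u)|\}\le C\nu_p^{-s/(2s+1)},$$
where the infimum is over all estimates. Algorithm II attains the upper bound without knowing $\gamma$ or $p$. If $\nu_p$ is bounded in $n$, no estimate is consistent for every system in $\mathcal C_p(\gamma)$.

For fixed $\gamma$ and large $n$, the risk has the following orders.

| | $Em(U)=0$ | arbitrary mean |
|---|---|---|
| $1/2\le\gamma<1$ | $(n(1-\gamma))^{-s/(2s+1)}$ | $(n(1-\gamma)^2)^{-s/(2s+1)}$ |
| $\gamma=1$ | $(\ln n)^{-s/(2s+1)}$ | no consistent estimate |
| $\gamma>1$ | no consistent estimate | no consistent estimate |

*Proof:* We always have $\|X_{i+1}\|\le\gamma\|X_i\|+2|W_i|$. If $Em(U)=0$, independence also gives $E\|X_{i+1}\|^2\le\gamma^2E\|X_i\|^2+16$. Hence Theorem 3(c) applies with $\sigma_i^2=C(\sum_{j<i}\gamma^{pj})^{2/p}$ and gives the upper bound.

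For the lower bound, put $r_0=0$ and $r_i=\gamma(\sum_{j<i}\gamma^{pj})^{1/p}$. These numbers increase strictly and satisfy
$$r_i^p=\gamma^p(r_{i-1}^p+1),\qquad\sum_{i=1}^nr_i^{-2}\le4\nu_p.$$
We construct maps $F$ on $R^3$ with $\|F(x)\|\le\gamma\|x\|$, zero where unspecified, and take $A(x)=F(x)x^T/\|x\|^2$, $A(0)=0$.

For $p=2$, let $b=e_1$ and $c=e_1+e_2$. If $|x_1|\ge1$ and $x_2^2+x_3^2=r_{i-1}^2$, set
$$F(x)=\operatorname{sign}(x_1)\,r_i\Big(0,\ \xi_i,\ \sqrt{1-\xi_i^2}\Big)^T.$$
Then $\|F(x)\|=r_i\le\gamma\|x\|$. By induction, $X_i$ meets the condition with index $i$ whenever all $|W_j|\ge1$. So the family masks at levels $r_i$ from time one.

For $p=1$, let $b=2e_1$ and $c=(1/2,2/\sqrt3,0)^T$. If $\|x\|\ge r_{i-1}+1$ and $x_2^2+x_3^2=3r_{i-1}^2/4$, set
$$F(x)=\frac{r_i}2\Big(1,\ \sqrt3\,\xi_i,\ \sqrt{3(1-\xi_i^2)}\Big)^T.$$
Again $\|F(x)\|=r_i\le\gamma\|x\|$. Let all $W_j\ge1$. The state $X_1=2W_0e_1$ meets the condition with index one. If $X_i$ meets it with index $i$, then
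$$\|X_{i+1}\|^2=r_i^2+2r_iW_i+4W_i^2\ge(r_i+1)^2,$$
so $X_{i+1}$ meets it with index $i+1$. Thus $V_{i+1}=W_i+r_i/4+r_i\xi_i$, and the family masks positive signals from time one.

Apply Lemma 3 with $h=\nu_p^{-1/(2s+1)}\le1$ and $\eta=\epsilon h^s$. For a small $\epsilon>0$ independent of $n$ and $\gamma$, its hypothesis holds and both nonlinearities have $C^s$ norm at most 2. The systems then belong to $\mathcal C_p(\gamma)$, and one of them has risk at least $\eta/64$. If $\nu_p$ is bounded, the last assertion of Lemma 3 excludes consistency. ■

## IV. Examples

*Example 1:* Let
$$V_n+a_1(V_{n-1})V_{n-1}+\dots+a_k(V_{n-k})V_{n-k}=m(U_{n-1}),$$
with $|a_j|\le\bar a_j$ and $\bar a_k>0$. The bounding companion matrix is irreducible, and its spectral radius is at most one exactly when $\sum_j\bar a_j\le1$. Theorem 1 then applies to every square integrable $m$. Theorem 1 of [2] needs $\sum_j\bar a_j<1$ and all three symmetries.

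*Example 2:* Let $B^{(j)}$, $j=1,2,3$, be the $3\times3$ matrix with ones at positions $(2,1)$, $(3,2)$ and $(j,j)$, and zeros elsewhere. All three have eigenvalues $1,0,0$ and bounded powers, yet they behave differently:

- For $B^{(3)}$, recovery is possible whatever the mean of $m(U)$.
- For $B^{(1)}$, it is possible under $Em(U)=0$, but not without that restriction.
- For $B^{(2)}$, it is impossible even under the symmetries of [2].

*Example 3:* The matrix $\begin{bmatrix}1&0\\1&1\end{bmatrix}$ satisfies (3). Theorem 1 therefore covers nonlinear double integrators bounded by it, with $Em(U)=0$, although their output can grow like $n^{3/2}$.

*Example 4:* The ordinary kernel estimate of [2] would not suffice for Theorem 1. Let $V_{n+1}=V_n+W_n$, with $EW_n=0$ and $EW_n^2=1$, and let $u$ be regular. For $h\to0$ and $nh\to\infty$, orthogonality of martingale differences gives
$$\frac1n\sum_{i\le n}Y_{i+1}K_h(u-U_i)=\frac{EK_h(u-U)}n\sum_{i\le n}V_i+O_P(h^{-1/2}).$$
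The remainder is $o_P(\sqrt n)$. Hence the ordinary estimate divided by $\sqrt n$ converges in law to $N(0,1/3)$, and the estimate diverges.

## V. Final Remarks

Conditions (3) and (4) identify the entrywise bounds on the transition matrix that guarantee recovery. The converse statements concern whole classes of systems. They use discontinuous transition matrices, which the model of [2] admits, and additional structure such as linearity can make recovery possible beyond these limits.

Algorithm I has an effective sample size of only about $\ln n$, so Algorithm II is preferable for stable systems. We have not determined the optimal rate for each individual $B$ with $\rho(B)=1$.

## Appendix

### A. Error bound

Let $\mathcal F_i$ be generated by $U_0,\dots,U_{i-1}$ and the whole noise sequence. By (1),
$$Y_{i+1}=\mu(U_i)+D_i,\qquad D_i=c^TA(X_i)X_i+\alpha Em(U)+Z_{i+1}.$$
Let $\tau_i$ be the distance from $D_i$ to the complement of $G_i$. Then $D_i,w_i,N_i,\psi_i,\tau_i$ are $\mathcal F_i$-measurable, while $(U_i,U_{i+1})$ is independent of $\mathcal F_i$.

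Bochner's lemma [8, Theorem 1A] states that
$$\int g(t)K_h(u-t)\,dt\to g(u)\int K\quad\text{as }h\to0,$$
if $g$ is integrable and continuous at $u$, and $K$ is bounded and integrable with $tK(t)\to0$ as $|t|\to\infty$. Applied to $|K|$ at a regular $u$, it gives
$$\Gamma=\sup_{0<h\le1}E\{(1+\mu^2(U))|K_h(u-U)|\}<\infty.$$

For $T=1,2,4,\dots$ and $h=T^{-\theta}$, put $f_h=EK_h(u-U)$, $g_h=E\{\mu(U)K_h(u-U)\}$, and
$$\beta_T=|f_h-f(u)|+|g_h-\mu(u)f(u)|.$$
The same lemma gives $\beta_T\to0$. Finally, with $\sup\emptyset=0$, define
$$\Lambda_T=\sup_{n:T_n=T}\min\{1,|\hat\mu_n(u)-\mu(u)|\},$$
$$Q_T=\sum_{i:N_i\le T}w_i^2(1+\psi_i^2(D_i)),\qquad R_T=\sum_{i:N_i\le T}\frac{w_i}{1+\tau_i}.$$

**Lemma 1:** For either algorithm, a regular $u$, and $T=2,4,\dots$,
$$\Lambda_T\le C\Big(\beta_T+\frac{M_T+R_T}T\Big),\qquad\text{where }M_T\ge0,\quad EM_T^2\le CT^\theta EQ_T.$$
The constant depends only on $K$, $f(u)$ and upper bounds for $\Gamma$, $|\mu(u)|$ and $E\mu^2(U)$.

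*Proof:* Write $\kappa_i=K_h(u-U_i)$ and $q_i=\kappa_i-\kappa_{i+1}$. Then
$$|q_i|\le C/h,\qquad Eq_i=0,\qquad E\{q_i\mu(U_i)\}=g_h,\qquad E\{|q_i|(1+\mu^2(U_i))\}\le C.$$
The third relation uses $E\mu(U)=0$.

Decompose $\psi_i(Y_{i+1})=\psi_i(D_i)+\mu(U_i)+\varepsilon_i$. The slope of $\psi_i$ lies in $[0,1]$ and equals one within distance $\tau_i$ of $D_i$. Thus
$$|\varepsilon_i|\le|\mu(U_i)|\,1\{|\mu(U_i)|>\tau_i\}\le\frac{2(1+\mu^2(U_i))}{1+\tau_i}.$$
Also $\psi_i^2(Y_{i+1})\le(1+\psi_i^2(D_i))(1+\mu^2(U_i))$. For $\zeta_i=q_i\psi_i(Y_{i+1})$ we obtain
$$|E\{\zeta_i|\mathcal F_i\}-g_h|\le\frac C{1+\tau_i},\qquad E\{\zeta_i^2|\mathcal F_i\}\le\frac Ch(1+\psi_i^2(D_i)).$$

With $\tilde w_i=w_i1\{N_i\le T\}$, define
$$M_T=\sup_n\Big|\sum_{i\le n}\tilde w_i(\zeta_i-E\{\zeta_i|\mathcal F_i\})\Big|+\sup_n\Big|\sum_{i\le n}\tilde w_i(\kappa_i-f_h)\Big|.$$
Each summand is $\mathcal F_{i+2}$-measurable and has zero mean given $\mathcal F_i$. The sums over even $i$ and over odd $i$ are therefore martingales. Since $E\kappa_i^2\le C/h$, Doob's inequality gives $EM_T^2\le CEQ_T/h$.

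Suppose that $T_n=T$, so $T/2<N_n\le T$. Let $\hat g$ and $\hat f$ be the numerator and denominator of (2) divided by $N_n$. Then
$$|\hat g-\mu(u)f(u)|+|\hat f-f(u)|\le\beta_T+C(M_T+R_T)/T.$$
If $|\hat f-f(u)|\le f(u)/2$, then $|\hat g/\hat f-\mu(u)|$ is at most $C$ times the left side. Otherwise the left side exceeds $f(u)/2$. In both cases the truncated error satisfies the stated bound. ■

### B. Returns of the output

Under (3) the output can be much larger than $\sqrt n$, but it usually lies near one of its recent values.

**Lemma 2:** Let $\Delta_j(L)=\min_{1\le t\le L}|Y_j-Y_{j-t}|$. Under the assumptions of Theorem 1, there is a constant $C$ such that, for all integers $1\le L\le n$,
$$\sum_{j=n+1}^{2n}P\{\Delta_j(L)>L\sqrt n/4\}\le Cn/L.$$

*Proof:* Split the coordinates into three sets: $\mathcal I$, the union of the feeding critical classes; $\mathcal O$, the union of the other critical classes; and $\mathcal S$, the rest.

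*Step 1: the coordinates outside $\mathcal O$.* Under (4), $\mathcal I$ is empty. Otherwise $EW_n=0$ and no class $H\subset\mathcal I$ is fed, so
$$X_{n+1}^H=A_{HH}(X_n)X_n^H+b_HW_n.$$
With the Perron vectors of $B_{HH}$, put $\|x\|_*^2=\sum_{i\in H}\ell_ix_i^2/v_i$. As in Schur's test,
$$\Big(\sum_{j\in H}B_{ij}|x_j|\Big)^2\le v_i\sum_{j\in H}B_{ij}x_j^2/v_j.$$
Multiplying by $\ell_i/v_i$ and summing over $i\in H$ shows that $A_{HH}(X_n)$ does not increase $\|\cdot\|_*$. Since $W_n$ is centered and independent of $X_n$, we get $E\|X_{n+1}^H\|_*^2\le E\|X_n^H\|_*^2+C$.

Next, $\rho(B_{\mathcal{SS}})<1$ and $B_{\mathcal{SO}}=0$. Iterating
$$(X_{n+1}^{\mathcal S})^+\le B_{\mathcal{SS}}(X_n^{\mathcal S})^++B_{\mathcal{SI}}(X_n^{\mathcal I})^++b_{\mathcal S}^+|W_n|,$$
we obtain
$$E\|X_n^{\mathcal I\cup\mathcal S}\|\le C\sqrt n.\tag{9}$$

*Step 2: the moduli of the coordinates in $\mathcal O$.* If $\mathcal O$ is empty, take $p=1$ and omit this step. The matrix $\Phi=B_{\mathcal{OO}}$ is block diagonal with critical blocks. So $\ell^T\Phi=\ell^T$ for a strictly positive $\ell$, and there is an integer $p\ge1$ with $\sum_t\|\Phi^{t+p}-\Phi^t\|<\infty$.

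Let $y_n=(X_n^{\mathcal O})^+$ and $d_n=y_{n+1}-\Phi y_n$. By (1) and (9), $d_n\le g_n$ for a random vector $g_n\ge0$ with $E\|g_n\|\le C\sqrt{n+1}$. This one-sided bound gives $d_n^+\le2g_n-d_n$. On the other hand,
$$\sum_{i<n}\ell^Td_i=\ell^Ty_n\ge0.$$
Hence $\sum_{i<n}\ell^Td_i^+\le2\sum_{i<n}\ell^Tg_i$, and so $\sum_{i<n}E\|d_i\|\le Cn^{3/2}$.

Read negative powers of $\Phi$, and $y_j$ with $j<0$, as zero. Then
$$y_j-y_{j-p}=\sum_{t=0}^{j-1}(\Phi^t-\Phi^{t-p})\,d_{j-1-t}.$$
The coefficients are summable in norm, so
$$\sum_{j\le2n}E\|y_j-y_{j-p}\|\le Cn^{3/2}.\tag{10}$$

*Step 3: the signs.* The *type* of a time $j\in(n,2n]$ consists of $j\bmod p$ and the signs of the coordinates of $X_j^{\mathcal O}$, with zero counted as positive. There are at most $M=p2^k$ types. Let $j'$ be the last earlier time in $(n,2n]$ of the same type as $j$.

Call $j$ *exceptional* if $j'$ does not exist or $j-j'>L$. For each type the intervals $(j',j]$ are disjoint. Hence at most $M(1+n/L)\le2Mn/L$ times are exceptional.

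Whenever $j'$ exists, equality of types gives
$$\|X_j^{\mathcal O}-X_{j'}^{\mathcal O}\|=\|y_j-y_{j'}\|\le\sum_{j'<t\le j}\|y_t-y_{t-p}\|.$$
The map $j\mapsto j'$ is injective. Summing over nonexceptional $j$ therefore yields
$$\sum_j\Delta_j(L)\le M\|c\|\sum_{t\le2n}\|y_t-y_{t-p}\|+2\sum_{t\le2n}\big(\|c\|\,\|X_t^{\mathcal I\cup\mathcal S}\|+|Z_t|\big).$$
By (9) and (10), the right side has expectation at most $Cn^{3/2}$. The expected number of nonexceptional $j$ with $\Delta_j(L)>L\sqrt n/4$ is thus at most $Cn/L$. Adding the exceptional times completes the proof. ■

### C. Masking

Let $f$ and $u$ be as in Theorem 2. Choose $\omega\in(0,u)$ so that $f$ is bounded on $[u-\omega,u+\omega]$ and $P\{|U-u|\le\omega\}\le1/4$. Fix an infinitely differentiable $\phi$ supported in $[-\omega,\omega]$, with $0\le\phi\le\phi(0)=1$.

For $0<\eta<1$ and $0<h\le1$, put $d(t)=\eta\,\phi((|t|-u)/h)$. For a masking family, use the odd nonlinearities
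$$m_j(t)=\operatorname{sign}(t)(1+jd(t)),\qquad j=0,1.$$
For a family that masks only positive signals, use $m_j=1+jd$. Let $\mu_j$ be the corresponding target, and $P_{j,\xi}$ the probability under $m_j$ and the subsystem $\xi$.

Let $E_\xi$ average over independent $\xi_i$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put
$$\Omega=\{U_i>0\text{ and }d(U_i)=0\text{ for all }i<J\}.$$

**Lemma 3:** There is $c_0>0$, depending only on $f$ and $\omega$, such that if $\eta^2h\sum_{i=J}^nr_i^{-2}\le c_0$, every estimate satisfies
$$\sum_{j=0}^1E_\xi P_{j,\xi}\big(\Omega\cap\{|\check\mu_n-\mu_j(u)|\ge\eta/4\}\big)\ge4^{-J}/2.\tag{11}$$
If $\sum_{i\ge J}r_i^{-2}<\infty$, then for $h=1$ and every sufficiently small $\eta$, no estimate is consistent for all $j$ and $\xi$.

*Proof:* Since $f$ is even, $P(\Omega)\ge4^{-J}$ and $Ed(U)\le\eta/2$. For both pairs of nonlinearities,
$$\mu_1(u)-\mu_0(u)\ge\eta/2,\qquad Ed^2(U)\le C\eta^2h.$$

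Condition on all inputs and noise values, with $\Omega$ occurring. By (5), the variables $V_1,\dots,V_{n+1}$ are then independent as functions of the random $\xi$. The laws of $V_1,\dots,V_J$ do not depend on $j$. For $i\ge J$, the two laws of $V_{i+1}/r_i$ are translates of the density of $\xi_i$, at distance $d(U_i)/r_i$ from each other.

The square root of this density is absolutely continuous on $R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So the squared Hellinger distance $\int(\sqrt{p_0}-\sqrt{p_1})^2$ between translates at distance $a$ is at most $\pi^2a^2/4$.

Squared Hellinger distance is subadditive over products, and its square root bounds total variation [11, Sec. 2.4]. The total variation distance between the two conditional laws is therefore at most
$$\frac\pi2\Big(\sum_{i=J}^nd^2(U_i)/r_i^2\Big)^{1/2}.$$
These $U_i$ are independent of $\Omega$. By Jensen's inequality, the mean of this bound given $\Omega$ is at most $1/2$ when $c_0$ is small.

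No number is at distance less than $\eta/4$ from both $\mu_0(u)$ and $\mu_1(u)$. The two conditional error probabilities thus sum to at least one minus the total variation distance. Integrating over $\Omega$ gives (11).

If the series converges, (11) holds for all $n$ with $h=1$ and a fixed small $\eta$. Consistency for all $j$ and $\xi$ would make its left side tend to zero by bounded convergence, a contradiction. ■
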